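\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\lift}[1]{\widehat{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{translation}{Translation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{From Abstract Dialectical Frameworks Back to Collective Defense Attacks:\\ Counting the Auxiliary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polberg showed that a strongly consistent extended argumentation framework with collective defense attacks (EAFC) can be read as an abstract dialectical framework (ADF) on the same arguments, evaluated under the ca$_2$ family of semantics. We ask how many arguments have to be added in order to go in the opposite direction. We translate every ADF on $n$ arguments into a strongly consistent EAFC with at most $\log_2 n+6$ auxiliary arguments. Up to these arguments, the translation preserves the corresponding grounded, complete, preferred and stable semantics simultaneously. The bound is optimal up to an additive constant: almost every set of ADF models requires $\log_2 n-22$ auxiliary arguments, even if only the stable extensions have to match and strong consistency is dropped. If the discarded sets of the complete extensions have to be preserved as well, the worst--case cost rises to $\Theta(n)$. We count arguments only, and our frameworks may have exponentially many defense attacks.
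\end{abstract}

\section{Introduction}

Dung's framework \cite{dung} has many generalizations, and translations are the usual way of comparing them. Polberg \cite{polberg} translated four formalisms into the abstract dialectical frameworks (ADFs) of \cite{adf}. One of the four, the extended argumentation framework with collective defense attacks (EAFC) \cite{modgil,modgilprakken}, behaves differently from the others. It need not have a least complete extension, and its stable extensions need not be preferred. Its counterpart among the ADF semantics is the ca$_2$ family.

The translation of a strongly consistent EAFC adds no arguments, and it produces acceptance conditions of a special shape. Each is a conjunction of formulas $\neg b\lor\varphi$ with $\varphi$ monotone. It is therefore natural to ask how far an arbitrary ADF is from an EAFC. We measure this distance by the number of auxiliary arguments that a translation in the reverse direction has to introduce. For ADFs on $n$ arguments we obtain the following answers.
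\begin{itemize}
\item Let $h\le n+1$ be the size of a longest chain of ca$_2$--complete extensions. Then $\lceil\log_2 h\rceil+5$ auxiliary arguments suffice to preserve the grounded, complete, preferred and stable semantics at once, paired with the ADF semantics as in \cite{polberg} (Thm.~\ref{thm:upper}).
\item For every $h\geq 2$ and $n\ge 300h$, some ADF needs at least $\log_2h-4$ of them. Almost every set of models needs at least $\log_2 n-22$. Both bounds hold for the stable semantics alone and for arbitrary EAFCs (Thm.~\ref{thm:lower}).
\item If the translation must also preserve which arguments are discarded, the worst--case number lies between $n/3-O(\log n)$ and $n+O(\log n)$ (Thm.~\ref{thm:range}).
\end{itemize}

The closest earlier result is due to Strass \cite{strass}. He showed that, under two--valued semantics, the differences in expressiveness between Dung's frameworks, logic programs and ADFs disappear once linearly many new atoms are allowed. Brewka, Dunne and Woltran \cite{bdw} simulate ADFs by Dung's frameworks with the help of auxiliary arguments. These works do not treat EAFCs. They also keep the size of the output under control, whereas we minimize the number of arguments only.

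Sec.~\ref{sec:eafc} and \ref{sec:adf} recall the two formalisms and fix what a translation has to preserve. Sec.~\ref{sec:trans} contains the translations and the lower bounds, and Sec.~\ref{sec:concl} discusses related work and open questions. The proofs are in the appendix.

\section{Extended Argumentation Frameworks}
\label{sec:eafc}

All frameworks in this paper are finite and have at least one argument. We follow the definitions in \cite{polberg}.

\begin{definition}
An \textbf{EAFC} is a triple $(A,R,D)$, where $A$ is a set of arguments, $R\subseteq A\times A$ is a set of \textbf{attacks}, and $D\subseteq(2^A\setminus\{\emptyset\})\times R$ is a set of \textbf{defense attacks}. If $(C,(a,b))\in D$, we call $C$ an \textbf{overriding set} of the attack $(a,b)$. The EAFC is \textbf{strongly consistent} iff no attacker of an argument $b$ belongs to an overriding set of an attack on $b$.
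\end{definition}

\begin{definition}
Let $(A,R,D)$ be an EAFC and $E\subseteq A$.
\begin{itemize}
\item $a$ \textbf{defeats$_E$} $b$ iff $(a,b)\in R$ and no overriding set of $(a,b)$ is a subset of $E$.
\item A \textbf{reinstatement set} on $E$ is a set of pairs $(x,y)$, where $x\in E$ and $x$ defeats$_E$ $y$, such that every overriding set of one of the pairs contains the target of one of the pairs. The \textbf{discarded set} $E^+$ consists of all targets of pairs in reinstatement sets on $E$.
\item $E$ \textbf{defends} $a$ iff all arguments that defeat$_E$ $a$ are in $E^+$.
\item $E$ is \textbf{conflict--free} iff no member of $E$ defeats$_E$ a member of $E$.
\end{itemize}
A conflict--free set $E$ is \textbf{admissible} iff it defends its members, \textbf{complete} iff it defends exactly its members, and \textbf{stable} iff $E^+=A\setminus E$. The \textbf{preferred} extensions are the maximal admissible sets. The \textbf{grounded} extension is the union of the sequence that starts with $\emptyset$ and in which each set is followed by the set of arguments it defends.
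\end{definition}

A conflict--free set $E$ is stable as soon as every argument outside $E$ is defeated$_E$ by a member of $E$, since these defeats then form a reinstatement set. We will also use the following result.

\begin{theorem}[{\cite[Thm.~2.2]{polberg}}]
\label{thm:basic}
In a finite EAFC, all preferred and all stable extensions are complete, and the grounded extension is a minimal complete extension.
\end{theorem}

In particular, the preferred extensions are the maximal complete ones.

\section{Abstract Dialectical Frameworks}
\label{sec:adf}

An \textbf{ADF} is a pair $(A,C)$ that assigns to each argument $a\in A$ an acceptance condition $C_a:2^A\to\{in,out\}$, often written as a propositional formula. We leave the links implicit and put $f(Y)=\{a\mid C_a(Y)=in\}$. A set $X$ is \textbf{conflict--free} iff $X\subseteq f(X)$, and a \textbf{model} iff $X=f(X)$. The ADF is \textbf{bipolar} iff each condition is monotone or antitone in each argument.

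An interpretation $v$ is a pair of disjoint sets $(v^\tvt,v^\tvf)$. It is \textbf{decisively in} for $a$ iff $a\in f(Y)$ whenever $v^\tvt\subseteq Y\subseteq A\setminus v^\tvf$. The extension--based semantics \cite{polberg14,polberg} use such interpretations to track positive dependencies.

\begin{definition}
A \textbf{partially acyclic evaluation} consists of a set $F$, a possibly empty sequence $(a_0,\dots,a_m)$ of distinct arguments outside $F$, and a minimal decisively in interpretation $v_a$ for each argument $a$ in $F$ or in the sequence, such that
\[
F=\bigcup_{a\in F}v_a^\tvt \qquad\text{and}\qquad v_{a_i}^\tvt\subseteq F\cup\{a_0,\dots,a_{i-1}\}\ \text{ for all } i .
\]
It is an evaluation for $a_m$ or, if the sequence is empty, for every member of $F$. Its \textbf{blocking set} $B$ is the union of the sets $v_a^\tvf$. It is \textbf{acyclic} iff $F=\emptyset$. The \textbf{partially acyclic discarded set} $X^{p+}$ of a set $X$ consists of the arguments that have no evaluation with $F\subseteq X$ and $B\cap X=\emptyset$.
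\end{definition}

\begin{definition}
The \textbf{range} of a conflict--free set $X$ is the interpretation $(X,X^{p+})$. Such a set is \textbf{ca$_2$--admissible} iff its range is decisively in for all members of $X$, and \textbf{ca$_2$--complete} iff its range is decisively in for exactly the members of $X$. The maximal ca$_2$--admissible sets are \textbf{ca$_2$--preferred}.

A ca$_2$--complete set $X$ is \textbf{aa--complete} iff each of its members has an acyclic evaluation within $X$ whose blocking set avoids $X$.\footnote{This agrees with the original definition by \cite[Lemma~3.1]{polberg}.} The least aa--complete set is the \textbf{acyclic grounded} extension.
\end{definition}

The result that we want to reverse is the following.

\begin{theorem}[{\cite[Thm.~4.3 and 4.4]{polberg}}]
\label{thm:polberg}
For every strongly consistent EAFC there is a bipolar ADF on the same arguments whose ca$_2$--complete extensions, ca$_2$--preferred extensions, models and acyclic grounded extension are, respectively, the complete, preferred, stable and grounded extensions of the EAFC.
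\end{theorem}

\subsection{What a Translation Has to Preserve}

Our translations use only a little information about the source framework.

\begin{definition}
A \textbf{profile} on $A$ is a triple $(\cK,\cS,G)$, where $\cS\subseteq\cK\subseteq 2^A$ and $G$ is a minimal member of $\cK$. Its \textbf{height} is the largest number of sets in a chain in $\cK$.
\end{definition}

\begin{lemma}
\label{lem:profile}
The ca$_2$--complete extensions, the models and the acyclic grounded extension of an ADF form a profile $(\cK,\cS,G)$. The maximal members of $\cK$ are the ca$_2$--preferred extensions, and $X^{p+}=A\setminus X$ for every model $X$.
\end{lemma}

We can thus speak of the profile and the height of an ADF. As in the faithful translations of Dvo\v{r}\'ak and Woltran \cite{dw}, we allow auxiliary arguments to occur in extensions and then project them away.

\begin{definition}
Consider an EAFC with arguments $A\cup H$, where the set $H$ of \textbf{auxiliary arguments} is disjoint from $A$. It is \textbf{faithful} to a profile $(\cK,\cS,G)$ on $A$ iff the map $E\mapsto E\cap A$ sends
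\begin{itemize}
\item the complete extensions bijectively onto $\cK$,
\item the preferred extensions onto the maximal members of $\cK$,
\item the stable extensions onto $\cS$, and the grounded extension to $G$.
\end{itemize}
It is faithful to an ADF iff it is faithful to the profile of that ADF. It is \textbf{range--faithful} to the ADF iff, in addition, $E^+\cap A=(E\cap A)^{p+}$ for every complete extension $E$.
\end{definition}

None of the other three formalisms studied in \cite{polberg} can be the target of a faithful translation of all ADFs. Dung's frameworks, frameworks with joint attacks and frameworks with necessities always have a least complete extension, and a least element survives projection. In contrast, the ADF in \cite[Example~4]{polberg} has exactly two ca$_2$--complete extensions, and they are incomparable.

\section{Translations}
\label{sec:trans}

\subsection{Translating ADFs into EAFCs}

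Defense attacks can test whether an extension contains one of several given sets. They can also test whether it is contained in one of them. Together, the two tests recognize any antichain. We could turn $\cK$ into an antichain by writing the rank of each member in binary, but then every complete extension would become preferred. We therefore use two antichains, one placed above the other.

Let $(\cK,\cS,G)$ be a profile of height $h$. Let $\cK_1$ consist of the maximal members of $\cK$ other than $G$, and let $\cK_0=\cK\setminus\cK_1$. For $X\in\cK$, let $r(X)\in\{0,\dots,h-1\}$ be the largest number of strict inclusions in a chain in $\cK$ that starts at $X$ and goes upwards. Take a set $Q$ of $\lceil\log_2h\rceil$ new arguments, one per binary digit, and let $bin(r)\subseteq Q$ be the set of digits of $r$ that equal $1$. We put $V=A\cup Q$ and take five more arguments $t_0,t_1,e,z,s$. For $X\in\cK$ we define
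\[
X^*=\begin{cases}X\cup bin(r(X)) & X\in\cK_0\\ X\cup Q& X\in\cK_1\end{cases}
\qquad
\lift X=\begin{cases}X^*\cup\{t_0\}&X=G\\ X^*\cup\{t_0,e\}&X\in\cK_0\setminus\{G\}\\ X^*\cup\{t_0,t_1,e\}&X\in\cK_1 .\end{cases}
\]
The sets $\lift X$ will be the complete extensions. To \textbf{attach} an argument $y$ to a family $\cT\subseteq\cK$ means the following. For each $i\in\{0,1\}$ with $\cT\cap\cK_i\ne\emptyset$, we add the attack $(t_i,y)$. Its overriding sets are the subsets of $V$ that are not contained in any $X^*$ with $X\in\cT\cap\cK_i$.

\begin{translation}
\label{tr:main}
The EAFC corresponding to $(\cK,\cS,G)$ has the arguments $V\cup\{t_0,t_1,e,z,s\}$ and the following attacks.
\begin{enumerate}
\item Every $b\in V\cup\{e,t_1\}$ is attacked by its \textbf{guard} $g(b)$, which is $e$ if $b\in G^*$ and $t_0$ otherwise. The overriding sets of this attack are the sets $\lift X\setminus\{t_0,g(b)\}$, where $X\in\cK\setminus\{G\}$ and $b\in\lift X$.
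\item There are attacks $(z,z)$, $(s,s)$ and $(z,e)$, which have no overriding sets.
\item The argument $z$ is attached to $\cK$, and $s$ is attached to $\cS$.
\end{enumerate}
\end{translation}

The guards bound an extension from below, and $z$ bounds it from above. The argument $s$ prevents stability where it is not wanted.

\begin{theorem}
\label{thm:upper}
For every profile of height $h$, Translation~\ref{tr:main} produces a strongly consistent EAFC that is faithful to the profile and has $\lceil\log_2h\rceil+5$ auxiliary arguments. In particular, every ADF on $n$ arguments has a faithful, strongly consistent EAFC with at most $\log_2n+6$ auxiliary arguments.
\end{theorem}

\begin{example}
Consider the ADF with $C_a=b\oplus c$, $C_b=a\oplus c$ and $C_c=a\oplus b$, where $\oplus$ is exclusive disjunction. It was used in \cite{strass14} to separate ADFs from bipolar ADFs. Both $\cK$ and $\cS$ consist of $G=\emptyset$ and the three pairs. Hence $h=2$, $Q=\{q\}$ and $G^*=\{q\}$. The grounded extension of the EAFC is $\{q,t_0\}$. The preferred extensions are $\{a,b,q,t_0,t_1,e\}$ and its two symmetric variants, and all four sets are stable. The set $\{a,b,c,q,t_0,t_1,e\}$ is conflict--free. However, it overrides the attacks of $t_0$ and $t_1$ on $z$, so it does not defend $e$.
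\end{example}

By Thm.~\ref{thm:basic}, the complete, stable and grounded extensions of any EAFC also form a profile. We can thus apply Thm.~\ref{thm:upper} to EAFCs, or compose it with Thm.~\ref{thm:polberg}.

\begin{corollary}
With at most $\log_2n+6$ auxiliary arguments, every EAFC on $n$ arguments can be made strongly consistent and every ADF on $n$ arguments can be made bipolar. In both cases the four semantics of Thm.~\ref{thm:polberg} are preserved bijectively under projection.
\end{corollary}

For comparison, the local method of restoring strong consistency that is sketched in \cite{polberg} for frameworks with necessities adds up to $n$ arguments.

\subsection{Lower Bounds}

Merely counting frameworks cannot show that Translation~\ref{tr:main} is optimal. Each of the $n^2$ possible attacks can have an arbitrary antichain of overriding sets, so there are far more EAFCs on $A$ than families of subsets of $A$. Long chains are not an obstacle in themselves either. If a single auxiliary argument attacks every $a\in A$, and $\{a\}$ overrides that attack, then every subset of $A$ is the projection of a stable extension.

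What is expensive is having many models, on many levels, that cease to be models when one or two arguments are removed.

\begin{definition}
Let $|A|=n\ge2$, $\cS\subseteq2^A$ and $0<\delta\le1$. A set $X\in\cS$ is \textbf{$\delta$--exposed} iff $|A\setminus X|\le\delta^2n/100$ and, for at least a $\delta$ fraction of the two--element sets $\{c,c'\}\subseteq X$, none of $X\setminus\{c\}$, $X\setminus\{c'\}$ and $X\setminus\{c,c'\}$ is in $\cS$. We put
\[
\lambda_\delta(\cS)=\sum_{X\text{ is $\delta$--exposed}}\binom{n}{|X|}^{-1}.
\]
\end{definition}

Thus $\lambda_\delta(\cS)$ is the expected number of $\delta$--exposed sets on a random maximal chain of subsets of $A$. We prove that the stable extensions with a fixed auxiliary part can contribute at most $8/\delta$ to this number.

\begin{theorem}
\label{thm:chain}
Let $\cS\subseteq 2^A$, where $|A|\ge 2$, and let $0<\delta\le 1$. If an EAFC with arguments $A\cup H$ satisfies $\{E\cap A\mid E\text{ is stable}\}=\cS$, then $2^{|H|}\ge\delta\,\lambda_\delta(\cS)/8$.
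\end{theorem}

The theorem assumes neither strong consistency nor that the projection is injective. Let $aux(\cS)$ be the least $|H|$ for which such an EAFC exists. Every $\cS\subseteq2^A$ is the set of models of an ADF \cite{strass14}: we put $f(Y)=Y$ for $Y\in\cS$ and $f(Y)=A\setminus Y$ otherwise. Therefore $aux(\cS)\le\log_2n+6$ by Thm.~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
Let $|A|=n$.
\begin{enumerate}
\item If $h\ge2$ and $n\ge300h$, there is an ADF on $A$ of height $h$ whose set of models $\cS$ satisfies $aux(\cS)\ge\log_2h-4$.
\item All but an $O(1/n)$ fraction of the families $\cS\subseteq2^A$ satisfy
\[\log_2n-22\ \le\ aux(\cS)\ \le\ \log_2n+6 .\]
\end{enumerate}
\end{theorem}

\subsection{Preserving the Discarded Sets}

In Translation~\ref{tr:main}, a complete extension discards every argument of $A$ that it does not accept. To keep the difference between discarded and undecided arguments, we can run the translation on a copy of $A$ and use the original arguments as outputs.

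\begin{translation}
\label{tr:range}
Let $(\cK,\cS,G)$ be the profile of an ADF on $A$. Apply Translation~\ref{tr:main} with every $a\in A$ renamed to a new argument $a'$. Then add each $a\in A$, attach it to $\{X\in\cK\mid a\in X^{p+}\}$, and add the attack $(s,a)$ with the single overriding set $\{a'\}$. Here $V$, $X^*$ and $\lift X$ refer to the renamed arguments.
\end{translation}

A linear cost cannot be avoided, even if the source is bipolar.

\begin{theorem}
\label{thm:range}
For every ADF of height $h$ on $n$ arguments, Translation~\ref{tr:range} produces a strongly consistent, range--faithful EAFC with $n+\lceil\log_2h\rceil+5$ auxiliary arguments. For every $n$, there is a bipolar ADF on $n$ arguments for which every range--faithful EAFC has at least $n/3-\log_2n-2$ auxiliary arguments.
\end{theorem}

\section{Conclusions}
\label{sec:concl}

We have determined, up to an additive constant, how many auxiliary arguments a faithful translation of ADFs into EAFCs needs in the worst case. It is $\log_2 n$, and giving up strong consistency or all semantics except the stable one saves only a constant. Preserving the discarded sets makes the cost linear.

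Our translations are computed from the extensions of the ADF. They are not modular, they can have exponential size, and we do not claim that they preserve conflict--free or admissible sets. The logarithmic lower bound concerns the stable semantics. For the preferred semantics alone, five auxiliary arguments suffice, since we can apply Thm.~\ref{thm:upper} to the antichain of preferred extensions. We leave open the cost of the complete semantics alone, as well as the correct factor between $1/3$ and $1$ in Thm.~\ref{thm:range}.

This work belongs to the study of intertranslatability \cite{bdw,dw,thesis} and realizability \cite{dunne,strass,lps}. To our knowledge, the number of auxiliary arguments needed by EAFCs has not been considered there. Several of our tools have precedents. Using self--attacking arguments as constraints is standard in those works. Paying the logarithm of a chain length in order to simulate non--monotone behavior goes back to Markov's theorem on negations in circuits \cite{markov}, and averaging over maximal chains is due to Lubell \cite{lubell}. In the proof of Thm.~\ref{thm:chain}, one argument serves as a short message from which a superset of $Y$ recovers an element outside $Y$. This point of view is borrowed from the universal relation problem in communication complexity \cite{ur}, although we use no result about that problem.

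\section{Proof Appendix}

\subsection{Background Appendix}

\subsubsection{Discarded sets in EAFCs}

For a set $O$ and an argument $y$, let $W(O,y)$ be the set of attackers $x$ of $y$ such that every overriding set of $(x,y)$ meets $O$. We call $O$ \textbf{discardable} by $E$ iff $O\cap E=\emptyset$ and $W(O,y)\cap E\ne\emptyset$ for all $y\in O$.

\begin{lemma}
\label{lem:eafc}
Let $E$ be a conflict--free set of an EAFC.
\begin{enumerate}
\item $E^+$ is the largest set discardable by $E$.
\item $E$ defends no argument that is defeated$_E$ by a member of $E$.
\item If $(y,y)$ is an attack without overriding sets, then $E$ neither contains nor defends $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By conflict--freeness, $E^+\cap E=\emptyset$. All targets in a reinstatement set lie in $E^+$, so $E^+$ is discardable. Conversely, let $O$ be discardable and choose $x_y\in W(O,y)\cap E$ for each $y\in O$. Every overriding set of $(x_y,y)$ meets $O$ and hence is not a subset of $E$. The pairs $(x_y,y)$ therefore form a reinstatement set, and $O\subseteq E^+$.

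The second claim follows from $E^+\cap E=\emptyset$. For the third, $y\notin E$ by conflict--freeness. If $E$ defended $y$, we would have $y\in E^+$, contrary to the second claim.
\end{proof}

\subsubsection{The profile of an ADF}

For $X\subseteq A$, let $U(X)$ be the least set $U\supseteq X$ such that $f(Y)\subseteq U$ whenever $X\subseteq Y\subseteq U$. It exists because such sets are closed under intersection. We put
\[
\Gamma(X)=\bigcap\{f(Y)\mid X\subseteq Y\subseteq U(X)\}.
\]
Then $\Gamma(X)\subseteq f(X)\subseteq U(X)$. The definition of $U$ also gives
\begin{equation}
\label{eq:mono}
X\subseteq X'\subseteq U(X)\quad\Longrightarrow\quad U(X')\subseteq U(X)\ \text{ and }\ \Gamma(X)\subseteq\Gamma(X').
\end{equation}

\begin{lemma}
\label{lem:U}
If $X$ is conflict--free, then $X^{p+}=A\setminus U(X)$. Consequently, a set $X$ is ca$_2$--admissible iff $X\subseteq\Gamma(X)$, and ca$_2$--complete iff $X=\Gamma(X)$.
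\end{lemma}

\begin{proof}
Take an evaluation with $F\subseteq X$ and $B\cap X=\emptyset$. We have $a_i\in f(X\cup v_{a_i}^\tvt)$, so by induction all of its arguments lie in $U(X)$.

Conversely, list $U(X)\setminus X$ as $b_1,\dots,b_m$ so that $b_j\in f(Y_j)$ for some $Y_j$ with $X\subseteq Y_j\subseteq X\cup\{b_1,\dots,b_{j-1}\}$. Shrink $(Y_j,A\setminus Y_j)$ to a minimal decisively in interpretation $v_{b_j}$. For $a\in X$, obtain $v_a$ from $(X,A\setminus X)$ in the same way. The $\tvf$ parts of all these interpretations avoid $X$.

Starting from $X$, repeatedly remove an argument that lies in $v_a^\tvt$ for no argument $a$ still present. The set $F$ that is left satisfies $F=\bigcup_{a\in F}v_a^\tvt$. List the removed arguments in reverse order of removal, followed by $b_1,\dots,b_m$. Together with $F$, the initial segments of this list give evaluations for all members of $U(X)$, each with $F\subseteq X$ and $B\cap X=\emptyset$.

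Thus the range of a conflict--free set $X$ is decisively in for exactly the members of $\Gamma(X)$. The last claim follows, since $X\subseteq\Gamma(X)$ implies conflict--freeness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
If $X$ is ca$_2$--admissible, then by \eqref{eq:mono} so is its superset $\Gamma(X)$. Hence the ca$_2$--preferred extensions are ca$_2$--complete, and by finiteness they are the maximal members of $\cK$. If $X$ is a model, then $U(X)=X=\Gamma(X)$, so $X\in\cK$ and $X^{p+}=A\setminus X$.

Let $G_0=\emptyset$ and $G_{i+1}=\Gamma(G_i)$. This sequence increases to some $G'\in\cK$. By \eqref{eq:mono} the sets $U(G_i)$ decrease, so they all contain $G'$. Suppose that $Y\in\cK$ and $Y\subseteq G'$. If $G_i\subseteq Y$, then \eqref{eq:mono} gives $G_{i+1}\subseteq\Gamma(Y)=Y$. Hence $Y=G'$, and $G'$ is minimal in $\cK$.

For $a\in G_{i+1}\setminus G_i$, shrink $(G_i,A\setminus U(G_i))$ to a minimal decisively in interpretation for $a$. Listing $G'$ stage by stage now gives acyclic evaluations whose blocking sets avoid $G'$. Thus $G'$ is aa--complete. The acyclic grounded extension is therefore a member of $\cK$ contained in $G'$, and so it equals $G'$.
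\end{proof}

\subsection{Translation Appendix}

\subsubsection{The faithful translation}

We first note that for distinct $X,Y\in\cK$,
\begin{equation}
\label{eq:star}
X^*\subseteq Y^*\quad\Longrightarrow\quad X\in\cK_0\ \text{ and }\ Y\in\cK_1 .
\end{equation}
Indeed, $X\subsetneq Y$, so $X$ is not maximal and $r(X)>r(Y)$. If $Y$ were in $\cK_0$, we would have $bin(r(X))\subseteq bin(r(Y))$ and hence $r(X)\le r(Y)$.

Next, if $y$ is attached to $\cT$, then for every set $E$ of arguments,
\begin{equation}
\label{eq:attach}
t_i\text{ defeats}_E\ y\quad\Longleftrightarrow\quad E\cap V\subseteq Y^*\text{ for some }Y\in\cT\cap\cK_i .
\end{equation}

\begin{lemma}
\label{lem:lift}
Let $X\in\cK$ and $E=\lift X$.
\begin{enumerate}
\item $E$ is conflict--free, and $(V\cup\{e,t_1\})\setminus E\subseteq E^+$.
\item Let $y\notin E$ be attached to $\cT$. If $X\in\cT$, then $y\in E^+$. Otherwise no $t_i\in E$ defeats$_E$ $y$.
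\item $E$ is complete in the EAFC of Translation~\ref{tr:main}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are no attacks within $\lift G$. If $X\ne G$, then every attack within $E$ has the form $(g(b),b)$ and is overridden by $E\setminus\{t_0,g(b)\}$. Let $O=(V\cup\{e,t_1\})\setminus E$. In both cases the guard of every $b\in O$ lies in $E$, and all overriding sets of $(g(b),b)$ contain $b$. Hence $O$ is discardable, and Lemma~\ref{lem:eafc} applies.

(2) Let $X\in\cT\cap\cK_i$. Then $t_i\in E$, and every overriding set of $(t_i,y)$ meets $V\setminus X^*\subseteq O$. So $O\cup\{y\}$ is discardable. Now let $X\notin\cT$ and suppose that $t_i$ defeats$_E$ $y$. By \eqref{eq:attach} and \eqref{eq:star} we get $i=1$ and $X\in\cK_0$, so $t_i\notin E$.

(3) The argument $t_0$ is unattacked. If $X=G$, the other members of $E$ are attacked only by $e$, which is in $E^+$ by (1). If $X\ne G$, the only defeat$_E$ on a member of $E$ is $(z,e)$, and $z\in E^+$ by (2). By Lemma~\ref{lem:eafc}, $E$ defends no member of $O\cup\{z,s\}$.
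\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All overriding sets are non--empty. Those of a guard attack $(g(b),b)$ avoid $g(b)$ and $z$, the only possible attackers of $b$. Those of the attacks on $z$ and $s$ are subsets of $V$, and no member of $V$ attacks anything. The EAFC is thus strongly consistent.

\emph{Complete extensions.} By Lemma~\ref{lem:lift} each $\lift X$ is complete, and $\lift X\cap A=X$. Conversely, let $E$ be complete. Then $t_0\in E$ and $z,s\notin E$.

Suppose that $e\notin E$. All overriding sets of the guard attacks made by $t_0$ contain $e$. Hence $t_0$ defeats$_E$ every member of $(V\cup\{e,t_1\})\setminus G^*$, and $E\subseteq\lift G$. Moreover, $\{e\}$ is discardable, so $E$ defends all members of $G^*$. Therefore $E=\lift G$.

Suppose that $e\in E$. If $t_1\in E$, then the attack $(t_0,t_1)$ is overridden, so $\lift X\subseteq E$ for some $X\in\cK_1$. If $t_1\notin E$, the attack $(t_0,e)$ shows in the same way that $\lift X\subseteq E$ for some $X\in\cK_0\setminus\{G\}$. Since $E$ defends $e$, some $t_i\in E$ defeats$_E$ $z$. By \eqref{eq:attach},
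\[X^*\subseteq E\cap V\subseteq Y^*\quad\text{for some }Y\in\cK_i .\]
If $X\ne Y$, then \eqref{eq:star} gives $X\in\cK_0$ and $t_1\in E$, contrary to the choice of $X$. Thus $E\cap V=X^*$ and $E=\lift X$.

\emph{Grounded extension.} The empty set defends only $t_0$, as all other arguments are attacked. The reasoning for the case $e\notin E$, together with Lemma~\ref{lem:eafc}, shows that $\{t_0\}$ defends exactly the members of $\lift G$. This set is complete, so the iteration stops there.

\emph{Stable extensions.} These are complete by Thm.~\ref{thm:basic}. By Lemma~\ref{lem:lift}, $\lift X$ discards every argument outside $\lift X\cup\{s\}$, and it discards $s$ iff $X\in\cS$.

\emph{Preferred extensions.} These are the maximal sets of the form $\lift X$. If $\lift X\subsetneq\lift Y$, then $X\subsetneq Y$. Conversely, if $X$ is not maximal in $\cK$, then $X\subsetneq Y$ for some maximal $Y$. Since $G$ is minimal, $Y\ne G$. Thus $Y\in\cK_1$ and $\lift X\subsetneq\lift Y$.

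The claim about ADFs follows from Lemma~\ref{lem:profile}, because $h\le n+1$ and $\lceil\log_2(n+1)\rceil\le\log_2n+1$.
\end{proof}

\subsubsection{The logarithmic lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $n=|A|$. Since $\lambda_\delta(\cS)\le n+1$, we may assume that $|H|\le n$. Put $w=\lfloor\delta^2n/100\rfloor$ and $\theta=\delta n/10$. Every $\delta$--exposed set has at least $n-w\ge0.99n$ elements.

Fix $Z\subseteq H$, and let $\cC$ be the family of $\delta$--exposed sets $X$ for which $X\cup Z$ is stable. Every $\delta$--exposed set lies in one of these $2^{|H|}$ families. It is thus enough to prove that
\begin{equation}
\label{eq:goal}
\sum_{X\in\cC}\binom{n}{|X|}^{-1}\le 8/\delta ,
\end{equation}
and we may assume that $\cC\ne\emptyset$.

\medskip\noindent\emph{Two ways of failing to be stable.}
Call $Y\subseteq A$ \emph{clashing} if $Y\cup Z$ is not conflict--free, and \emph{open} if $Y\cup Z$ is conflict--free but not stable. Every $Y\notin\cS$ is clashing or open. For each open $Y$, fix an argument $\omega(Y)\notin Y\cup Z$ that no member of $Y\cup Z$ defeats$_{Y\cup Z}$. For $X\in\cC$ and $x\in A\cup H$, put $\rho_X(x)=x$ if $x\in X\cup Z$. Otherwise, let $\rho_X(x)$ be a fixed member of $X\cup Z$ that defeats$_{X\cup Z}$ $x$.

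A defeat with respect to a set is also a defeat with respect to each of its subsets. This has two consequences.
\begin{itemize}
\item[(F1)] If $Y$ is clashing, there are at most two $c\in Y$ for which $Y\setminus\{c\}$ is not clashing.
\item[(F2)] If $Y$ is open and $Y\subseteq X\in\cC$, then $\rho_X(\omega(Y))\in X\setminus Y$.
\end{itemize}
For (F1), such a $c$ must be one of the two ends of a fixed defeat inside $Y\cup Z$. For (F2), the argument $\rho_X(\omega(Y))\in X\cup Z$ either equals $\omega(Y)$ or defeats$_{Y\cup Z}$ it. In both cases it lies outside $Y\cup Z$.

\medskip\noindent\emph{A random chain.}
For $L\subseteq A$, let $c_1,c_2,\dots$ be a uniformly random ordering of $L$, and let $X_i=L\setminus\{c_1,\dots,c_i\}$. Call $i\ge0$ a \emph{hit} if $X_i\in\cC$, and let $\mu(L)$ be the expected number of hits. The left side of \eqref{eq:goal} is $\mu(A)$. Let $M=\max_{L\in\cC}\mu(L)$. Given $c_1,\dots,c_i$, the rest of the ordering is uniform on $X_i$. Conditioning on the first hit therefore gives $\mu(A)\le M$.

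From now on, fix $L\in\cC$ with $\mu(L)=M$ and consider the chain that starts at $L$. All hits satisfy $i\le w$. For a hit $i$, we look at the three sets
\[
Y_1=X_i\setminus\{c_{i+1}\},\qquad Y_2=X_i\setminus\{c_{i+2}\},\qquad Y_3=X_i\setminus\{c_{i+1},c_{i+2}\}.
\]
The hit is \emph{sharp} if none of them is in $\cS$. Since the members of $\cC$ are $\delta$--exposed, the expected number of sharp hits is at least $\delta M$. Put
\[
J_i=\{x\in A\cup H\mid\rho_L(x)\in\{c_1,\dots,c_i\}\}.
\]
Every sharp hit is of at least one of the following four kinds. We bound the expected number of each.

\medskip\noindent\emph{Kind 1: one of $Y_1,Y_2,Y_3$ is clashing.}
First count the sharp hits $i$ for which $Y_1=X_{i+1}$ or $Y_3=X_{i+2}$ is clashing. If such an $i$ is not the last hit, then the next hit $j$ satisfies $j\ge i+3$, and $X_j$ is not clashing. Hence there is an index $m$ with $i<m<j$ such that $X_m$ is clashing and $X_{m+1}$ is not. Different hits $i$ give different indices $m$.

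These indices satisfy $|X_m|>n-w$, which leaves at most $w$ possible values. By (F1), each value has the stated property with probability at most $2/(n-w)$. The expected count is thus at most $1+2w/(n-w)$.

For each fixed $i$, exchanging $c_{i+1}$ and $c_{i+2}$ preserves the distribution and exchanges $Y_1$ and $Y_2$. The same bound therefore holds for the sharp hits with $Y_2$ or $Y_3$ clashing. In total, this kind contributes at most $2+4w/(n-w)\le2.05$.

\medskip\noindent\emph{Kind 2: $|J_i|>\theta$.}
Each of the at most $2n$ arguments lies in $J_w$ with probability at most $w/(n-w)$. Since $J_i\subseteq J_w$ for every hit $i$, Markov's inequality shows that a hit with $|J_i|>\theta$ exists with probability at most
\[
\frac{2nw}{(n-w)\theta}\le0.21\,\delta .
\]
Whether $i$ is the first such hit depends only on $c_1,\dots,c_i$. Conditioned on these elements, the expected number of hits from $i$ onwards is $\mu(X_i)\le M$. This kind contributes at most $0.21\,\delta M$.

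\medskip\noindent\emph{Kind 3: $|J_i|\le\theta$, all three sets are open, and $\omega(Y)\in J_i$ for one of them.}
By (F2) applied to $X_i$, one of $c_{i+1},c_{i+2}$ lies in the set $\rho_{X_i}(J_i)$. This set is determined by $c_1,\dots,c_i$ and has at most $\theta$ elements. Given $c_1,\dots,c_i$, the event thus has probability at most $2\theta/(n-w)\le0.21\,\delta$. Summing over the hits, this kind contributes at most $0.21\,\delta M$.

\medskip\noindent\emph{Kind 4: all three sets are open, and $\omega(Y)\notin J_i$ for each of them.}
For open $Y\subseteq L$, put $\phi(Y)=Y\cup\{\rho_L(\omega(Y))\}$. This map does not depend on the ordering. Let $Y$ be one of the three sets. By (F2) applied to $L$, the added element lies in $L\setminus Y$. It is not among $c_1,\dots,c_i$, so it lies in $X_i\setminus Y$. Hence $\phi(Y_3)\in\{Y_1,Y_2\}$ and $\phi(Y_1)=\phi(Y_2)=X_i$, which gives
\[
X_i=\phi(\phi(X_{i+2})).
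\]
However, given $X_{i+2}$, the set $X_i$ is uniformly distributed over $\binom{i+2}{2}$ possibilities. This kind contributes at most $\sum_{i\ge0}\binom{i+2}{2}^{-1}=2$.

\medskip
Adding up, we get $\delta M\le4.05+0.42\,\delta M$. Hence $M\le8/\delta$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Let $\cS$ consist of $\emptyset$ and all sets $X$ with $|A\setminus X|\in\{0,3,\dots,3(h-2)\}$. Define an ADF by $f(Y)=Y$ for $Y\in\cS$ and $f(Y)=\emptyset$ otherwise. Its conflict--free sets are the members of $\cS$, and all of them are models. Thus $\cK=\cS$ and the height is $h$. All non--empty members of $\cS$ are $1$--exposed, so $\lambda_1(\cS)=h-1\ge h/2$. Thm.~\ref{thm:chain} gives $2^{aux(\cS)}\ge h/16$.

(2) The upper bound was noted before the theorem. Put each subset of $A$ into $\cS$ independently with probability $1/2$. Let $\delta=1/10$ and $w=\lfloor n/10^4\rfloor$. Give each set $X$ with $|A\setminus X|\le w$ the weight $\binom{n}{|X|}^{-1}$, and all other sets the weight $0$. The total weight is $w+1$. The weight of $\cS$ has mean $(w+1)/2$ and variance at most $(w+1)/4$.

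For a set $X$ of positive weight, consider the fraction of the pairs $\{c,c'\}\subseteq X$ for which none of $X\setminus\{c\}$, $X\setminus\{c'\}$ and $X\setminus\{c,c'\}$ is in $\cS$. Its mean is $1/8$. Its variance is $O(1/n)$, because disjoint pairs give independent events. It is therefore below $1/10$ with probability $O(1/n)$, and the sets $X$ for which this happens have expected total weight $O(1)$.

By the inequalities of Chebyshev and Markov, $\lambda_\delta(\cS)\ge(w+1)/3$ with probability $1-O(1/n)$. In that case, Thm.~\ref{thm:chain} gives
\[
2^{aux(\cS)}\ge\frac{w+1}{240}\ge\frac{n}{2.4\cdot10^6}\ge\frac{n}{2^{22}}. \qedhere
\]
\end{proof}

\subsubsection{Range--faithful translations}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Upper bound.} An argument $a\in A$ can be attacked only by $s$, $t_0$ and $t_1$, while the overriding sets of these attacks are subsets of $V$. Strong consistency is thus preserved.

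Call the part built by Translation~\ref{tr:main} the \emph{core}. The members of $A$ attack nothing and occur in no overriding set. Hence the defeats$_E$, the set $E^+$ and the arguments defended by $E$ depend only on $E\setminus A$, and for core arguments they are the same as in the core alone. It follows that $E$ is complete iff $E\setminus A=\lift X$ for some $X\in\cK$ and $E\cap A$ consists of the members of $A$ defended by $\lift X$. (Such a set is conflict--free by Lemma~\ref{lem:eafc}(2).)

Parts (1) and (2) of Lemma~\ref{lem:lift} hold in the enlarged framework with the same proofs. Let $X\in\cK$ and $a\in A$. If $a\in X^{p+}$, then $a\notin X$, and $\lift X$ discards $a$ and does not defend it. Suppose that $a\notin X^{p+}$. Then no member of $\lift X$ defeats $a$, so $a$ is not discarded. Its only possible defeaters are $s$ and $t_1$, and if $t_1$ is one, then $t_1\notin\lift X$ and so $t_1$ is discarded. There are two cases.
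\begin{itemize}
\item If $a\in X$, then $\{a'\}$ overrides $(s,a)$, and $a$ is defended.
\item If $a\notin X$, then $X$ is not a model by Lemma~\ref{lem:profile}. Thus $s$ is not discarded. Since $s$ defeats $a$, the argument $a$ is not defended.
\end{itemize}
The complete extensions are therefore the sets $E=\lift X\cup X$, and they satisfy $E^+\cap A=X^{p+}$. They are ordered by inclusion in the same way as the sets $\lift X$, which settles the preferred semantics. Such an extension is stable iff $X\in\cS$, because $X^{p+}=A\setminus X$ for models. Finally, the grounded extension is complete and its core part is $\lift G$, so it equals $\lift G\cup G$.

\medskip\noindent\emph{Lower bound.} Let $m$ be the largest integer smaller than $(n-1)/3-\log_2n$. Then $m\ge n/3-\log_2n-2$, and we may assume that $m\ge1$. Partition $A$ into $A_1$, $A_2$ and $\{u\}$, with $|A_2|=m$. Let $\cL$ be the family of subsets of $A_1$ of size $\lfloor|A_1|/2\rfloor$. By the choice of $m$,
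\begin{equation}
\label{eq:L}
|\cL|\ge2^{n-m-1}/n>n^24^m .
\end{equation}
For each function $\gamma:\cL\to2^{A_2}$, consider the bipolar ADF with
\[
C_u=\neg u,\qquad C_a=a\lor u\ \ (a\in A_1),\qquad
C_b=u\land\bigwedge_{X\in\cL:\ b\in\gamma(X)}\ \bigvee_{a\in X}\neg a\ \ (b\in A_2).
\]
Let $X\in\cL$. We have $f(X)=X\cup\{u\}$ and $f(X\cup\{u\})=A_1\cup(A_2\setminus\gamma(X))$. For every $Y\supseteq X$, the set $f(Y)$ contains $X$ and avoids $\gamma(X)$. Thus $U(X)=A\setminus\gamma(X)$ and $\Gamma(X)=X$. By Lemma~\ref{lem:U}, $X$ is ca$_2$--complete and $X^{p+}=\gamma(X)$.

Suppose that each of these ADFs has a range--faithful EAFC with fewer than $m$ auxiliary arguments. We may take these arguments from a fixed set $H$ of size $m-1$. For a given $\gamma$, we record two things about its EAFC.
\begin{itemize}
\item For each $X\in\cL$, we record $E_X\cap H$, where $E_X$ is the complete extension with $E_X\cap A=X$. This takes $(m-1)|\cL|$ bits.
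\item We record the sets $W(O,y)$ for all $O\subseteq A_2\cup H$ and $y\in O$, taking $W(O,y)=\emptyset$ if $y$ is unused. This takes at most $2^{2m-1}\cdot n\cdot2n=n^24^m$ bits.
\end{itemize}
We have $E_X^+\cap A=\gamma(X)\subseteq A_2$. By Lemma~\ref{lem:eafc}(1), $E_X^+$ is thus the largest subset of $A_2\cup H$ that is discardable by $E_X$. It can be computed from the record, so the record determines $\gamma$. There are $2^{m|\cL|}$ functions $\gamma$, and hence $m|\cL|\le(m-1)|\cL|+n^24^m$. This contradicts \eqref{eq:L}.
\end{proof}

\end{document}
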